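# OPTIMAL ACCELERATION OF VON NEUMANN'S ALGORITHM FOR A FEASIBLE CONIC LINEAR SYSTEM WITH AN UNKNOWN PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conic linear system $Ax=b,\ x\in C_X$, with data $d=(A,b)$ and Euclidean residuals. The algorithms considered reach $A$ only by maximizing functions $y^tAx$ over a compact section of the regular cone $C_X$. Epelman and Freund's generalization of von Neumann's algorithm uses a number of such calls that is quadratic in Renegar's condition number $\mathcal C(d)$, up to logarithms, in any dimension.

Suppose that the system is feasible, and that some row transformation, which is not given, would reduce its condition number to at most a known number $D$. We prove that for each fixed $D>1$, the best dimension-free exponent of $\mathcal C(d)$ for deterministic algorithms of this kind is exactly

$$\alpha(D)=\frac{\pi}{\pi-\arccos(1/D)},$$

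which lies strictly between 1 and 2. Given also the scale of the data and a bound on the condition number of the transformation, we determine the exact minimax rate of linear convergence. The exponent is attained by von Neumann's algorithm with a momentum term of fractional order. As an application, if the dual cone has a self-concordant barrier with a known, bounded parameter, then every normalized well-posed instance, feasible or not, can be resolved with an exponent below 2. The barrier is never evaluated.

**AMS Subject Classification:** 90C25, 90C60, 65F10
**Keywords:** Conic Linear Systems, Conditioning, Oracle Complexity, Acceleration

## 1 Introduction

This paper concerns the complexity of elementary algorithms for the system

$$(\mathrm{FP}_d):\qquad Ax=b,\quad x\in C_X, \tag{1}$$

where $C_X$ is a regular cone in an $n$-dimensional space $X$, and $A$ maps $X$ into an $m$-dimensional Euclidean space $Y$. Epelman and Freund [7] showed that a generalization of von Neumann's algorithm resolves (1) to relative accuracy $\epsilon$ in $O(\mathcal C(d)^2\ln(\mathcal C(d)/\epsilon))$ iterations, where $\mathcal C(d)$ is the condition number of Renegar [20]. Each iteration solves one conic section optimization problem (CSOP): it maximizes a function $y^tAx$ over a compact section of $C_X$. No linear equations are solved, and the bound involves neither $m$ nor $n$.

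Two observations motivate our work. The first is that the exponent 2 is not always the right one. For a system of linear equations, Krylov methods have exponent 1, which is optimal [13], [5]. For linear optimization oracles over arbitrary sets of high dimension, however, quadratic bounds cannot be improved [11].

The second is that $\mathcal C(d)$ mixes two kinds of difficulty. Replacing $d$ by $Bd=(BA,Bb)$, with $B$ nonsingular, leaves the solutions unchanged and may greatly reduce the condition number. What cannot be removed in this way is

$$\mathcal C^*(d)=\min_B\ \mathcal C(Bd).$$

This separation of intrinsic geometry from representation is studied in [8], [1] and [16]. But a good preconditioner $B$ is an $m\times m$ matrix, and computing one is the kind of work that elementary algorithms are meant to avoid.

We therefore ask how much an elementary algorithm can gain from the mere existence of a good preconditioner. Suppose that (1) is feasible, and that $\mathcal C(Bd)\le D$ for some unknown $B$ with $\|B\|\|B^{-1}\|\le\chi$. Then $\mathcal C(d)\le\kappa:=\chi D$. The numbers $D$ and $\chi$, and the scale of the data, are taken as known. Our results are as follows.

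- **The exact rate (Theorem 5.2).** For $D>1$ and $\kappa\ge2$, the best dimension-free linear rate of a deterministic CSOP algorithm is a conformal invariant $q(D,\chi)$ of the convex hull of two discs. For $\epsilon\le1/(2\kappa)$, the number of calls needed for relative accuracy $\epsilon$ is $\Theta(\kappa^{\alpha(D)}\ln(1/\epsilon))$, with absolute constants. For example, $\alpha(\sqrt2)=4/3$ and $\alpha(2)=3/2$.
- **An elementary algorithm (Theorem 4.1).** This number of calls is attained by querying with a weighted sum of past residuals in place of the current residual. The method stores $O(\ln^2\kappa)$ vectors.
- **All well-posed instances (Theorem 6.1).** Suppose that $C_X^*$ has a self-concordant barrier with known parameter $\vartheta_0$, and that $\|d\|=1$. Then, with no hypothesis on $\mathcal C^*(d)$ or on feasibility, the system can be resolved by CSOP calls with exponent $2-\Omega(\vartheta_0^{-2})$.

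Earlier improvements on the quadratic bound use other resources. Rescaling algorithms maintain a matrix and have bounds that depend on the dimension [4]. Smoothing and proximal methods use a stronger oracle for the cone [21], [10]. Faster conditional gradient methods assume that the set is strongly or uniformly convex in the given metric [9], [17]. Our hypothesis implies no curvature, since for every $D>1$ it is satisfied by polyhedral systems. We know of no earlier dimension-free bound with exponent below 2 under this hypothesis for any $D>1$.

Several of our tools come from elsewhere. Conformal maps are classical in the design of semi-iterative methods for linear equations [6], and exponents determined by a corner angle occur in estimates for GMRES [2]. The stability argument is a small-gain argument in the sense of Zames [24]; see also Tannenbaum's gain margin problem [22] and, in optimization, [12]. Yarotsky [23] uses long-memory methods given by contours with a corner, and their rational approximations, for stochastic gradient descent on quadratics. The new points here are that the CSOP oracle is a relative perturbation of a hidden linear map, and that an exact CSOP oracle can imitate the worst linear perturbation of that size.

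The paper is organized as follows. Section 2 fixes the model and defines $q$. Section 3 presents the algorithm and shows that it attains the rate $q$. Section 4 gives explicit weights. Section 5 proves the lower bound and the main theorem. Section 6 treats cones with a barrier, and Section 7 discusses the results.

## 2 Preliminaries, Assumptions, and Notation

We write $|y|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $|y|_Q=\sqrt{y^tQy}$. Arithmetic is exact.

**Assumption 1** *The cone $C_X$ is closed, convex, pointed and has nonempty interior. A functional $\bar u\in\operatorname{int}C_X^*$ is given, and $b\ne0$.*

Let $S_X=\{x\in C_X:\bar u^tx=1\}$, and give $X$ the norm whose unit ball is $\operatorname{conv}(S_X\cup-S_X)$. Define

$$K=\operatorname{conv}\big(AS_X\cup\{-b\}\big).$$

For this norm, the size of the data and the distance to ill-posedness are

$$\|d\|=\max_{p\in K}|p|,\qquad \rho(d)=\operatorname{dist}(0,\partial K),$$

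by [7, (54)], and $\mathcal C(d)=\|d\|/\rho(d)$. When $\rho(d)>0$, the system is feasible exactly when $0\in K$. (For another norm on $X$, the ratio just defined is at most Renegar's condition number divided by the coefficient of linearity of [7].) An *$\epsilon$-solution* is a point $x\in C_X$ with $|b-Ax|\le\epsilon|b|$. Throughout, $0<\epsilon\le1/2$.

**Definition 2.1** *A CSOP call takes $y\in Y$ and returns a maximizer $x$ of $y^tAx$ over $S_X$, together with $Ax$. A CSOP algorithm knows $b$, $C_X$, $\bar u$ and the parameters of the problem class, and has access to $A$ only through CSOP calls. Its other computations and its output are unrestricted.*

One call and a comparison with $-b$ give a maximizer of $y^tp$ over $K$.

The set associated with $Bd$ is $BK$. A feasible instance therefore has $\mathcal C(Bd)\le D$ exactly when $K$ lies between two multiples of the ellipsoid $B^{-1}\mathbb B$ whose ratio is $D$. Fixing the scale leads to the following class.

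**Definition 2.2** *For $D,\chi\ge1$, the class $\mathcal F(D,\chi)$ consists of the instances, in all dimensions and for all cones, for which there is a symmetric matrix $Q$ with*

$$\chi^{-2}I\preceq Q\preceq I,\qquad D^{-1}E\subset K\subset E,\qquad\text{where } E=\{p:|p|_{Q^{-1}}\le1\}.$$

The matrix $Q$ is not available to the algorithm. We assume that $\kappa=\chi D\ge2$, and we put

$$\varphi=\arccos\frac1D,\qquad \eta=\sin\varphi,\qquad \nu=1-\frac{2\varphi}{\pi},\qquad \alpha=\frac2{1+\nu}=\alpha(D).$$

Note that $2/(\pi D)\le\nu\le1$ and $\alpha\le2-\nu$.

For an instance in $\mathcal F(D,\chi)$, every maximizer $p$ of $y^tp$ over $K$ satisfies

$$|p|_{Q^{-1}}\le1,\qquad y^tp\ge|y|_Q/D. \tag{2}$$

Our upper bounds use no other property of the oracle.

**Proposition 2.1** *If (2) holds, then $g=(y^tp)\,p$ satisfies $|g|_{Q^{-1}}\le|y|_Q$ and*

$$|g-Qy|_{Q^{-1}}\le\eta\,|y|_Q. \tag{3}$$

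**Proof:** Let $h=y^tp$. Then $|g|_{Q^{-1}}\le h\le|y|_Q$. Also $|g-Qy|_{Q^{-1}}^2\le h^2-2h^2+|y|_Q^2\le(1-D^{-2})|y|_Q^2$. ∎

Inequality (3) suggests replacing each possible eigenvalue $\lambda$ of $Q$ by a disc of radius $\eta\lambda$. Define

$$\Delta=\{\zeta\in\mathbb C:|\zeta-1|\le\eta\},\qquad \Omega=\Omega(D,\chi)=\bigcup_{\chi^{-2}\le\lambda\le1}\lambda\Delta .$$

The set $\Omega$ is compact and convex. Since $1/(2D^2)\le1-\eta\le1/D^2$, it contains the interval $[\kappa^{-2},1]$, and each $\zeta\in\Omega$ satisfies

$$|\arg\zeta|\le\varphi,\qquad \operatorname{Re}\zeta\ge\frac1{2\kappa^2},\qquad \operatorname{Re}\frac1\zeta\ge\frac12 . \tag{4}$$

By the Riemann mapping theorem, there is a unique $q=q(D,\chi)\in(0,1)$ for which some conformal map $\psi_*$ takes the disc $|z|<1/q$ onto the complement of $\Omega$ in the Riemann sphere, with

$$\psi_*(0)=\infty,\qquad\psi_*(1)=0.$$

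The map $\psi_*$ is also unique, so it commutes with complex conjugation.

**Proposition 2.2** *(i) Every polynomial $f$ of degree at most $T$ with $f(0)=1$ satisfies $\max_\Omega|f|\ge q^T$.*

*(ii) $q\ge(1-\kappa^{-\alpha})/(1+\kappa^{-\alpha})$.*

**Proof:** Part (i) is the Bernstein–Walsh inequality. It follows from the maximum principle applied to $z^Tf(\psi_*(z))$, whose value at $z=1$ is 1.

For (ii), let $a=\kappa^{-2}$. We first show that $\Omega$ contains every $\zeta\neq a,1$ with $|\arg\frac{\zeta-a}{1-\zeta}|\le\varphi$. Write $\zeta=a+(1-a)\xi$, so that $|\arg\frac{\xi}{1-\xi}|\le\varphi$. Then $|\arg\xi|\le\varphi$ and $|\xi|^2\le\operatorname{Re}\xi$. Put $\lambda=|\xi|^2/\operatorname{Re}\xi\le1$. We have $|\xi/\lambda-1|=|\sin\arg\xi|\le\eta$. Thus $\zeta$ is a convex combination of the three points $a$, $1$ and $\xi/\lambda$ of $\Omega$.

It follows that outside $\Omega$ the function $M(\zeta)=(\zeta-a)/(\zeta-1)$ has $|\arg M|<\pi-\varphi=\pi/\alpha$. Hence $(1-M^{\alpha/2})/(1+M^{\alpha/2})$ maps the complement of $\Omega$ into the unit disc and vanishes at infinity. Compose it with $\psi_*$, and apply Schwarz's lemma at $z=1$, where $M=a$. ∎

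## 3 A von Neumann Algorithm with Memory

In conic form, a von Neumann step finds the point $p\in K$ best aligned with the residual $v$, and replaces $v$ by $v-(v^tp)p$. We keep this form of update and change only the vector sent to the oracle. The weights on past residuals are the coefficients of a real power series $w(z)=\sum_{j\ge0}w_jz^j$, which we call the *kernel*.

**Algorithm MVNA**

- *Data:* $(A,b,w,T)$.
- *Initialization:* $v_0=b$.
- *Iteration $k$, $0\le k<T$:*

  **Step 1** Compute $y_k=\sum_{j=0}^kw_jv_{k-j}$.

  **Step 2** Use one CSOP call to find $p_k\in AS_X\cup\{-b\}$ maximizing $y_k^tp$.

  **Step 3** Set $v_{k+1}=v_k-(y_k^tp_k)\,p_k$.

By (2), the multipliers $y_k^tp_k$ are nonnegative. Accumulating them gives $\bar x\in C_X$ and $\mu\ge0$ with $v_T=(1+\mu)b-A\bar x$. The output is $x=\bar x/(1+\mu)$, and it satisfies $|b-Ax|\le|v_T|$.

**Definition 3.1** *Let $\sigma>1$. A kernel is $\sigma$-stable if it is analytic for $|z|<\sigma$, and $1-z+\zeta zw(z)\ne0$ whenever $|z|<\sigma$ and $\zeta\in\Omega$.*

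For such a kernel, the meromorphic function

$$\psi(z)=\frac{z-1}{z\,w(z)} \tag{5}$$

has a pole at 0 and takes no value in $\Omega$. We first bound its distance from $\Omega$.

**Proposition 3.1** *If $w$ is $\sigma$-stable and $|z|=r\sigma$ with $0<r<1$, then $\operatorname{dist}(\psi(z),\Omega)\ge\frac3{32}(1-r)^2$.*

**Proof:** Let $\zeta\in\Omega$. One of the points $\zeta'\in\{1/4,1\}\subset\Omega$ has $|\zeta'-\zeta|\ge3/8$. Since $\psi$ omits the segment $[\zeta,\zeta']$, the analytic function $(\zeta'-\zeta)/(\psi-\zeta)$ omits $[1,\infty)$. It also vanishes at 0. The function $4s/(1+s)^2$ maps the unit disc conformally onto $\mathbb C\setminus[1,\infty)$. Schwarz's lemma therefore gives $|\zeta'-\zeta|/|\psi(z)-\zeta|\le4r/(1-r)^2$. ∎

Stability is a condition on scalar linear recurrences. The next lemma shows that it also controls the nonlinear iteration.

**Lemma 3.1** *Let $w$ be $\sigma$-stable, let $\chi^{-2}I\preceq Q\preceq I$, and let $T\ge2/\ln\sigma$. Suppose that Steps 1 and 3 are carried out with any vectors $p_k$ such that $(y_k,p_k)$ satisfies (2) for $k<T$. Then*

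$$|v_T|\le232\,\chi\,T^3\sigma^{-T}|b| .$$

**Proof:** Put $g_k=(y_k^tp_k)p_k$ for $k<T$. For $k\ge T$, continue Step 1 and the recurrence $v_{k+1}=v_k-g_k$ with $g_k=Qy_k$. This does not change $v_T$. Define

$$u_k=Q^{1/2}y_k,\qquad \xi_k=Q^{-1/2}(g_k-Qy_k).$$

By Proposition 2.1 and $Q\preceq I$, we have $|\xi_k|\le\eta|u_k|$ and $|g_k|\le|u_k|$ for all $k$.

Let $V$, $U$ and $\Xi$ be the generating functions of $(v_k)$, $(u_k)$ and $(\xi_k)$. The recurrences read

$$\big((1-z)I+zwQ\big)V=b-zQ^{1/2}\Xi,\qquad U=wQ^{1/2}V .$$

Here $\Xi$ is a polynomial. The matrix on the left is invertible for $|z|<\sigma$, because the eigenvalues of $Q$ lie in $\Omega$. Thus $V$ and $U$ are analytic in that disc, and in particular $v_k\to0$. Eliminating $V$ gives

$$U=N(z)\big(z^{-1}Q^{-1/2}b-\Xi\big),\qquad N(z)=zwQ\big((1-z)I+zwQ\big)^{-1}. \tag{6}$$

Let $r=e^{-1/T}$ and $\varrho=r\sigma$. Then $\varrho\ge e^{1/T}$, so $1-1/\varrho\ge1-r\ge1/(2T)$. On the circle $|z|=\varrho$, Proposition 3.1 gives

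$$\operatorname{dist}(\psi,\Omega)\ge\delta:=3/(128T^2).$$

The matrix $N(z)$ is normal, with eigenvalues $\lambda/(\lambda-\psi(z))$, where $\lambda$ ranges over the eigenvalues of $Q$. Since $\lambda\Delta\subset\Omega$ and $\lambda\le1$, we have $|\lambda-\psi|\ge\eta\lambda+\delta\ge(\eta+\delta)\lambda$. Therefore $N(z)$ has operator norm at most $1/(\eta+\delta)$ on the circle.

Let $\|U\|^2=\sum_k|u_k|^2\varrho^{2k}$, which is the mean of $|U|^2$ on the circle and is finite. From (6),

$$(\eta+\delta)\|U\|\le\chi|b|+\|\Xi\|\le\chi|b|+\eta\|U\| .$$

Hence $|u_k|\le\chi|b|\varrho^{-k}/\delta$ for every $k$. Finally $v_T=\sum_{k\ge T}g_k$, so

$$|v_T|\le\frac{\chi|b|\,\varrho^{-T}}{\delta(1-1/\varrho)}\le\frac{256e}{3}\,\chi T^3\sigma^{-T}|b| .\qquad∎$$

The kernel $w_*(z)=(z-1)/(z\psi_*(z))$ has real coefficients, and it is analytic and nonzero for $|z|<1/q$. It is $(1/q)$-stable because $\psi_*$ omits $\Omega$. We obtain:

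**Theorem 3.1** *For every instance in $\mathcal F(D,\chi)$ and every $T\ge2/\ln(1/q)$, algorithm MVNA with kernel $w_*$ returns $x\in C_X$ with $|b-Ax|\le232\chi T^3q^T|b|$.* ∎

The two extreme cases are familiar. If $\chi=1$, then $\psi_*=1-1/z$, $w_*=1$ and $q=\sqrt{1-D^{-2}}$, and the method is the von Neumann step. If $D=1$, then $\Omega$ is an interval, $q=(\chi-1)/(\chi+1)$, and the weights are the geometric weights of the heavy-ball method [18].

## 4 An Explicit Kernel of Fractional Order

The map $\psi_*$ is not explicit in general. We now give a kernel that loses only a constant factor in the number of iterations. Put

$$\gamma=(17\kappa)^{-\alpha},\qquad \sigma=\frac{1+\gamma}{1-\gamma},\qquad s_1=\frac\nu2,\qquad s_0=\frac\gamma{s_1},$$

and define

$$w^\circ(z)=\frac1{4(1+\gamma)}\left(\frac{s+s_1}{s+s_0}\right)^{\nu},\qquad\text{where } s=\frac{\sigma-z}{\sigma+z}. \tag{7}$$

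The disc $|z|\le\sigma$ corresponds to the half-plane $\operatorname{Re}s\ge0$, with $s=\infty$ included. For $s_0\ll|s|\ll s_1$ the kernel behaves like $s^{-\nu}$, so Step 1 takes a fractional integral of order $\nu$ of the residuals.

We record two numerical facts. First, $s_1^{-2\nu}=s_1^{-4s_1}\le e^{4/e}<4.4$. Second, $s_1\ge1/(\pi D)$, so

$$\gamma^{1+\nu}=(17\kappa)^{-2}\le s_1^2/29<s_1^{2+2\nu}.$$

Hence $\gamma<s_1^2$, and $\gamma<s_0<s_1\le1/2$.

**Lemma 4.1** *Let $w=(1+e)w^\circ$ have real coefficients, where the function $e$ is analytic near the disc $|z|\le\sigma$ and $|e|\le\sqrt\gamma/60$ on that disc. Then $w$ is $\sigma$-stable.*

**Proof:** For $w^\circ$, the function (5) is

$$\psi^\circ=8\,\frac{s-\gamma}{s-1}\left(\frac{s+s_0}{s+s_1}\right)^\nu ,$$

and for $w$ it is $\psi=\psi^\circ/(1+e)$. Both numbers $(1+e)^{\pm1}$ are within $\sqrt\gamma/50\le s_1/50$ of 1.

We first show that $\psi\notin\Omega$ on the boundary $s=i\omega$. By symmetry we may take $\omega\ge0$. Let $\tau=-\arg\psi^\circ$. Then

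$$\tau=\Big(\arctan\frac\omega\gamma-\arctan\omega\Big)-\nu\Big(\arctan\frac\omega{s_0}-\arctan\frac\omega{s_1}\Big).$$

Since $\gamma<s_0<s_1<1$, we have $0<\tau<\pi/2$ for $0<\omega<\infty$. With $J(t)=\nu\arctan(t/s_1)-\arctan t$, the relation $\gamma=s_0s_1$ gives

$$\tau=\varphi+J(\omega)+J(\gamma/\omega). \tag{8}$$

For $0\le t\le s_1$ we have $\arctan(t/s_1)\ge\pi t/(4s_1)$, and so $J(t)\ge t/2$. There are three cases, one for each inequality in (4).

*Case 1: $s_0\le\omega\le s_1$.* By (8), $\tau\ge\varphi+(\omega+\gamma/\omega)/2\ge\varphi+\sqrt\gamma$. The factor $1+e$ changes the argument by less than $\sqrt\gamma$. Hence $|\arg\psi|>\varphi$.

*Case 2: $0\le\omega\le s_0$.* Since $J(\omega)\ge0$, we have $\tau\ge\arctan(\omega/\gamma)-\pi\nu/4$. Therefore

$$\cos\tau\le\frac{\gamma}{\sqrt{\gamma^2+\omega^2}}+\frac{\pi s_1}2 .$$

Also $|\psi^\circ|\le8\sqrt2\,(s_0/s_1)^\nu\sqrt{\gamma^2+\omega^2}$ and $\sqrt{\gamma^2+\omega^2}\le1.12\,s_0$. Thus

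$$\operatorname{Re}\psi\le|\psi^\circ|\Big(\cos\tau+\frac{s_1}{50}\Big)\le8\sqrt2\,(2.79)\,\gamma\Big(\frac{s_0}{s_1}\Big)^\nu<32\,\gamma^{1+\nu}s_1^{-2\nu}<\frac1{2\kappa^2}.$$

*Case 3: $s_1\le\omega\le\infty$.* Since $J(\gamma/\omega)\ge0$, we have $\tau\ge\arctan(1/\omega)-\pi\nu/4$. Therefore $\cos\tau\le(1+\omega^{-2})^{-1/2}+\pi s_1/2$. Also $|1/\psi^\circ|\le\frac{\sqrt2}8\sqrt{1+\omega^{-2}}$ and $\sqrt{1+\omega^{-2}}\le1.12/s_1$. Thus

$$\operatorname{Re}(1/\psi)\le\frac{\sqrt2}{8}\,(2.79)<\frac12 .$$

So the image of the circle $|z|=\sigma$ avoids $\Omega$. The same holds with $te$ in place of $e$ for $0\le t\le1$. As $\Omega$ is connected, the winding number of the image about any $\zeta\in\Omega$ can be computed with $e=0$ and $\zeta=1$.

When $z$ moves from $\sigma$ to $-\sigma$ along the upper semicircle, $s$ moves down the negative imaginary axis. Meanwhile $\psi^\circ$ moves through the upper half-plane, from a point of $(0,1)$ to the point 8. By symmetry, the winding number is $-1$. The function $\psi$ has exactly one pole in the disc, and it is simple. By the argument principle, $\psi-\zeta$ has no zero in the disc. Since $w$ has no zero there either, $w$ is $\sigma$-stable. ∎

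The tolerance in Lemma 4.1 lets us avoid storing all past residuals.

**Proposition 4.1** *There is a rational kernel of degree $O(\ln^2\kappa)$ that satisfies the hypothesis of Lemma 4.1.*

**Proof:** Cauchy's formula, on a contour shrinking to the cut $[-s_1,-s_0]$, gives

$$\Big(\frac{s+s_1}{s+s_0}\Big)^\nu=1+\int_{[s_0,s_1]}\frac{d\mu(t)}{s+t}.$$

The measure $\mu$ has density $\frac{\sin\pi\nu}{\pi}\big(\frac{s_1-t}{t-s_0}\big)^\nu$ if $\nu<1$, and is a point mass if $\nu=1$. Letting $s\to\infty$ shows that its mass is $\nu(s_1-s_0)\le1$.

Split $[s_0,s_1]$ into $O(\ln\kappa)$ intervals whose endpoints have ratio at most 2. On an interval with midpoint $c$, we have $|t-c|\le|s+c|/3$ whenever $\operatorname{Re}s\ge0$. Replace $1/(s+t)$ by $\sum_{i<j}(c-t)^i/(s+c)^{i+1}$. The total error is at most $3^{-j}/s_0$, while the function being approximated has modulus at least 1. Hence $j=O(\ln\kappa)$ suffices. The result is a real rational function of $s$, and so of $z$, with no pole in the closed disc. ∎

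For a rational kernel, Step 1 is a linear recurrence whose order is the degree of the kernel. Since $\ln\sigma\ge2\gamma$, Lemma 3.1 now yields:

**Theorem 4.1** *For every instance in $\mathcal F(D,\chi)$, algorithm MVNA with the kernel of Proposition 4.1 finds an $\epsilon$-solution in*

$$O\big(\kappa^{\alpha(D)}\ln(\kappa/\epsilon)\big)$$

*iterations, with an absolute constant. Once the kernel has been computed from $D$ and $\chi$, each iteration uses one CSOP call and $O(n+m\ln^2\kappa)$ further operations, and $O(\ln^2\kappa)$ vectors are stored.* ∎

## 5 A Matching Lower Bound

The set $\Omega$ contains non-real numbers, which represent rotations. An exact CSOP oracle returns subgradients of a convex function, so one might expect that it cannot produce rotations and that Theorem 3.1 can be improved. We show that it cannot be improved.

The construction applies oblique projections along a Krylov sequence to a polytope close to an ellipsoid. It adapts the standard renorming that makes a Schauder basis monotone. We combine it with Nemirovski's resisting rotation [13].

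**Theorem 5.1** *Let $D>1$, $\kappa\ge2$ and $T\ge1$. For every deterministic CSOP algorithm making at most $T$ calls, there is an instance in $\mathcal F(D,\chi)$ on which its output satisfies*

$$|b-Ax|\ge\tfrac12q^T|b| .$$

*The instance has $C_X=\mathbb R^n_+$ and $m=4T+2$, and the oracle returns the maximizing column of smallest index.*

**Proof:** *A linear model.* The real polynomials of degree at most $T$ form a finite-dimensional space, on which $\max_\Omega|f|$ is a norm. We can therefore choose $D'\in(1,D)$ so close to $D$ that $\Omega'=\Omega(D',\chi)$ satisfies $\max_{\Omega'}|f|\ge\frac12\max_\Omega|f|$ on this space.

Minimize $\max_{\zeta\in\Omega'}|f(\zeta)|^2$ subject to $f(0)=1$. This is a convex problem in $T$ real variables. At a minimizer, zero is a convex combination of the gradients belonging to at most $T+1$ maximizing points, by Carathéodory's theorem. The same polynomial then minimizes the corresponding weighted sum. By Proposition 2.2(i), there are thus points $\zeta_0,\dots,\zeta_T\in\Omega'$ and weights $\mu_j\ge0$ with sum 1 such that

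$$\sum_j\mu_j|f(\zeta_j)|^2\ge\tfrac14q^{2T}\quad\text{for all real $f$ with }\deg f\le T,\ f(0)=1. \tag{9}$$

Let $\eta'=\sqrt{1-D'^{-2}}$, and choose $\lambda_j\in[\chi^{-2},1]$ with $|\zeta_j-\lambda_j|\le\eta'\lambda_j$.

Let $H=\mathbb C^{T+1}\oplus Z$, regarded as a real Euclidean space, where $\dim Z=2T$. Let $G$ and $Q$ multiply the $j$th complex coordinate by $\zeta_j$ and $\lambda_j$ respectively, and let both be the identity on $Z$. Then $|Gy-Qy|_{Q^{-1}}\le\eta'|y|_Q$. Expanding the square gives

$$y^tGy\ge\tfrac12\big(|Gy|_{Q^{-1}}^2+|y|_Q^2/D'^2\big)\ge|Gy|_{Q^{-1}}|y|_Q/D'. \tag{10}$$

Let $E=\{p\in H:|p|_{Q^{-1}}\le1\}$. Let $b_0\in D^{-1}E$ be a positive multiple of $(\sqrt{\mu_0},\dots,\sqrt{\mu_T})\in\mathbb C^{T+1}$, and define the real subspaces

$$\mathcal K_k=\operatorname{span}\{b_0,Gb_0,\dots,G^{k-1}b_0\},\qquad L_k=\mathcal K_k\oplus Z .$$

Inequality (9) says that

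$$\operatorname{dist}(b_0,GL_T)\ge\tfrac12q^T|b_0| . \tag{11}$$

*The columns.* By (10), $y^tGy>0$ for $y\ne0$, so $GL_k$ and $L_k^\perp$ are complementary. Let $P_k$ be the projection onto $GL_k$ along $L_k^\perp$. If $P_kp=Gy$ with $y\in L_k$, then $y^tGy=y^tp\le|y|_Q|p|_{Q^{-1}}$. Together with (10), this gives

$$|P_kp|_{Q^{-1}}\le D'|p|_{Q^{-1}} .$$

Since $D'<D$, there is a finite matrix $S$ whose columns lie in $D'^{-1}E$ and have a convex hull containing $D^{-1}E$. Define

$$A_0^{\pm}=[\,P_1S,\ P_2S,\ \dots,\ P_TS,\ \pm S\,].$$

All these columns, and $-b_0$, lie in $E$. Take $\bar u$ to be the vector of ones. Then both instances $(A_0^\pm,b_0)$ belong to $\mathcal F(D,\chi)$.

Let $y\in L_k$ with $k\le T$. For $j\ge k$ and any $p$, we have $y^tP_jp=y^tp$. So the blocks numbered $k$ to $T$ give the same inner products with $y$ as the columns of $S$. We choose the set of columns of $S$ to be symmetric, so the last block also gives the same set of values. Consequently the maximizing column of smallest index lies in one of the first $k$ blocks. It is the same for both signs, and it belongs to $GL_k\subset L_{k+1}$.

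*The resisting rotation.* Fix $b\in Y=\mathbb R^{4T+2}$ with $|b|=|b_0|$. We construct an isometry $O:Y\to H$ as the algorithm runs, starting from $Ob=b_0$. Before call $k$, the map $O$ is defined on a subspace containing $b$ and all earlier queries and returned columns. Its image is $\mathcal K_k\oplus Z'$, where $Z'\subset Z$ and $\dim Z'\le2k-2$.

If the query $y$ has a component orthogonal to this subspace, map that component to a new direction of $Z$. Then $Oy\in L_k$. Let $a\in L_{k+1}$ be the column selected for $Oy$. Enlarge $Z'$ by at most one more dimension so that $a\in\mathcal K_{k+1}\oplus Z'$, and extend $O^{-1}$ isometrically to that space. Return the index of $a$ and the column $O^{-1}a$.

After the last call, extend $O$ to all of $Y$, and put $A^\pm=O^{-1}A_0^\pm$. All answers are correct for both instances $(A^\pm,b)$, so the algorithm gives the same output $x$ on both. The average of the two vectors $O(b-A^\pm x)$ has the form $b_0-v$ with $v\in GL_T$. By (11), one of them has norm at least $\frac12q^T|b|$. ∎

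Combining the upper and lower bounds gives the main result.

**Theorem 5.2** *Let $D>1$. Consider deterministic CSOP algorithms, with the worst case taken over all dimensions, cones and valid oracle answers.*

*(i) Let $\kappa=\chi D\ge2$, and let $e_T$ be the best relative residual that can be guaranteed on $\mathcal F(D,\chi)$ with $T$ calls. For $T\ge2/\ln(1/q)$,*

$$\tfrac12q^T\le e_T\le232\chi T^3q^T .$$

*In particular, $e_T^{1/T}\to q(D,\chi)$.*

*(ii) For $\kappa\ge2$ and $\epsilon\le1/(2\kappa)$, the number of calls needed to guarantee an $\epsilon$-solution on $\mathcal F(D,\chi)$ is $\Theta(\kappa^{\alpha(D)}\ln(1/\epsilon))$, with absolute constants.*

*(iii) Let $C\ge2D$ and $\epsilon\le1/(2C)$. On feasible instances with $\|d\|=1$, $\mathcal C(d)\le C$ and $\mathcal C^*(d)\le D$, the number of calls needed is $\Theta(C^{\alpha(D)}\ln(1/\epsilon))$, with constants depending only on $D$.*

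**Proof:** Part (i) is Theorems 3.1 and 5.1. Proposition 2.2(ii) gives $\ln(1/q)\le3\kappa^{-\alpha}$, so (ii) follows from Theorems 4.1 and 5.1.

For the upper bound in (iii), take a centered ellipsoid $E$ with $D^{-1}E\subset K\subset E$. Its semi-axes lie in $[1/C,D]$. Thus $d/D\in\mathcal F(D,DC)$, and Theorem 4.1 applies.

For the lower bound, use Theorem 5.1 with $\chi=C/D$. Those instances have $\mathcal C(d)\le C$ and $\mathcal C^*(d)\le D$. Their norm does not depend on $O$ or on the sign, so they can be normalized in advance. ∎

## 6 Resolving Systems over a Cone with a Self-Concordant Barrier

The number $\mathcal C^*(d)$ is large when $K$ is very asymmetric about the origin. Asymmetry can be reduced by a projective transformation, as in Belloni and Freund [3], and such a transformation is described by a single vector. In this section we update that vector explicitly and leave the remaining linear distortion to algorithm MVNA.

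**Assumption 2** *$\|d\|=1$, and $C_X^*$ has a self-concordant barrier $F_0$ with a known parameter $\vartheta_0$.*

Put $\vartheta=\vartheta_0+4$. Fix $R\ge2$ and $\delta\in[0,1]$. Let $K'=K+\delta\mathbb B\subset2\mathbb B$, and let $h(y)=\max_{p\in K'}y^tp$. One CSOP call gives $h(y)$ and a maximizer. Define

$$P=\{y:h(y)\le1,\ |y|\le2R\}.$$

The set $P$ has a $\vartheta$-self-concordant barrier $F$, namely the minimum over $t>\delta|y|$ of

$$F_0\big((1-t)\bar u-A^ty\big)-\ln(1-t+b^ty)-\ln(t^2-\delta^2|y|^2)-\ln(4R^2-|y|^2).$$

Here we use the rules for sums, affine substitution and partial minimization of barriers [15].

We need three standard facts [14, Theorems 4.1.5, 4.2.4 and 4.2.5]. For $c\in\operatorname{int}P$:

**(a)** If $|y|_{F''(c)}\le1$, then $c+y\in P$.

**(b)** If $c+y\in P$, then $F'(c)^ty\le\vartheta$, and $F(c+ty)\le F(c)-\vartheta\ln(1-t)$ for $0\le t<1$.

**(c)** If $c+y\in P$ and $F'(c)^ty\ge0$, then $|y|_{F''(c)}\le3\vartheta$. In particular, this bound holds whenever both points $c\pm y$ lie in $P$.

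The procedure below has two possible outcomes. A *primal outcome* is a nonnegative combination of points of $K'$ within $\epsilon|b|$ of $b$. A *dual outcome* is a point $y$ with $h(y)\le1$ and $|y|>R$.

**Algorithm PVNA**

- *Data:* $(A,b,\vartheta,R,\delta,\epsilon)$.
- *Initialization:* $c=0$. Take the kernel of Proposition 4.1 for $D=6000\vartheta^2$ and $\chi=12\vartheta^2R$.
- *Phase:* Run MVNA from $v_0=b$, and stop with a primal outcome if $|v_k|\le\epsilon|b|$. A zero query leaves the residual unchanged. Answer each query $y\ne0$ as follows.

  **Step 1** Starting from $\ell=1/(2\vartheta|y|)$, double $\ell$ until $h(c+2\ell y)>1$. Let $p$ be the maximizer found at $c+2\ell y$. Find $\ell'$ in the same way for the direction $-y$. If a starting point or trial point is a dual outcome, stop and return it.

  **Step 2** If $\ell>1000\vartheta\ell'$, replace $c$ by $(1-1/\vartheta)(c+\ell y/\vartheta)$ and begin a new phase.

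  **Step 3** Otherwise answer the query with $\hat p=p/\big(6\vartheta^2(1-c^tp)\big)$.

**Lemma 6.1** *With $\alpha=\alpha(6000\vartheta^2)$, algorithm PVNA produces an outcome within*

$$O\big(\vartheta^9R^\alpha\ln^2(\vartheta R)\ln(\vartheta R/\epsilon)\big)$$

*CSOP calls.*

**Proof:** The inequalities $h(c)\le1-1/\vartheta$ and $|c|\le R$ hold initially. While they hold, $P$ contains the ball of radius $1/(2\vartheta)$ about $c$, so the searches in Step 1 start inside $P$. Each search takes $O(\ln(\vartheta R))$ calls. If Step 1 does not stop the algorithm, then $c+\ell y$ and $c-\ell'y$ lie in $P\cap R\mathbb B$, whereas $c-2\ell'y\notin P$. Step 2 therefore preserves the two inequalities.

*Length of a phase.* Fact (a) gives $F''(c)\succeq(2R)^{-2}I$. Fact (c), applied to the ball about $c$, gives $F''(c)\preceq(6\vartheta^2)^2I$. Hence $Q=F''(c)/(6\vartheta^2)^2$ satisfies $\chi^{-2}I\preceq Q\preceq I$.

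We check (2) for each answer $\hat p$. By (a), $(c+y')^tp\le1$ whenever $|y'|_{F''(c)}\le1$, and this says that $|\hat p|_{Q^{-1}}\le1$. At Step 3 we have $\min(\ell,\ell')\ge\ell/(1000\vartheta)$, so (c) gives $\ell|y|_{F''(c)}\le3000\vartheta^2$. Since $(c+2\ell y)^tp>1$,

$$y^t\hat p>\frac1{12\vartheta^2\ell}\ge\frac{|y|_Q}{6000\vartheta^2}.$$

Lemma 3.1 thus applies with $\kappa=72000\vartheta^4R$. A phase has $O(\vartheta^8R^\alpha\ln(\vartheta R/\epsilon))$ iterations.

*Number of phases.* Suppose that Step 2 changes $c$, and let $f(t)=F(c+ty)$. Since $c-2\ell'y\notin P$, fact (a) gives $f''(t)\ge(t+2\ell')^{-2}$. Fact (b) gives $f'(\ell/2)\le2\vartheta/\ell$. Hence

$$f'(t)\le\frac{2\vartheta+2}\ell-\frac1{t+2\ell'}\qquad(0\le t\le\ell/2).$$

Integrating, we get $f(\ell/\vartheta)-f(0)\le3-\ln500<-3$. By (b), the subsequent move towards the origin increases $F$ by at most $-\vartheta\ln(1-1/\vartheta)\le2$. So each new phase decreases $F(c)$ by at least 1.

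On the other hand, $P\supset\frac12\mathbb B$. For $c\ne0$, applying (b) to the segment from $c$ to $-c/(2|c|)$ gives $F(0)\le F(c)+\vartheta\ln(1+2R)$. There are therefore at most $1+\vartheta\ln(1+2R)$ phases. ∎

To resolve $(\mathrm{FP}_d)$, run algorithm PVNA twice for each of $R=2,4,8,\dots$.

- The first run uses $\delta=0$ and tolerance $\epsilon$. A primal outcome gives an $\epsilon$-solution, as in Section 3.
- The second run uses $\delta=1/R$ and tolerance $1/(2R)$. A dual outcome $y$ satisfies $\max_{p\in K}y^tp\le1-|y|/R<0$. Then $-A^ty\in\operatorname{int}C_X^*$ and $b^ty>0$, which proves infeasibility.

Stop as soon as either of these events occurs.

Suppose that $R\ge2\mathcal C(d)$. If the system is feasible, then in the first run $h(y)\ge\rho(d)|y|>1$ whenever $|y|>R$, so the outcome is primal. If it is infeasible, then in the second run $\operatorname{dist}(0,K')\ge1/R$. Each vector $-v_k$ is a nonnegative combination of points of $K'$ with total weight at least 1, so $|v_k|\ge1/R$ and the outcome is dual. Summing the bounds of Lemma 6.1 over $R$, and using $\alpha\le2-2/(\pi D)$, we obtain:

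**Theorem 6.1** *Under Assumptions 1 and 2, if $\rho(d)>0$, the above CSOP algorithm finds an $\epsilon$-solution or a certificate of infeasibility within*

$$O\Big(\vartheta^9\,\mathcal C(d)^{\,2-10^{-4}/\vartheta^2}\,\ln^2\big(\vartheta\,\mathcal C(d)\big)\ln\big(\vartheta\,\mathcal C(d)/\epsilon\big)\Big)$$

*calls, where $\vartheta=\vartheta_0+4$. It does not need to know $\mathcal C(d)$, and it never evaluates the barrier.* ∎

## 7 Discussion

**Size of the gain.** As $D\to1$, we have $\alpha(D)-1\sim\sqrt{2(D-1)}/\pi$. As $D\to\infty$, we have $2-\alpha(D)\sim4/(\pi D)$. The gain over the quadratic bound is therefore substantial when $D$ is small compared with $\ln\kappa$. When $D$ is at least of order $\ln\kappa$, Theorem 5.2(ii) shows that the quadratic bound of [7] is optimal in this model up to a constant.

Theorem 6.1 is a qualitative result, and its constants are far from practical. It shows that the exponent 2 cannot be forced by any family of cones with bounded barrier parameter, however large their dimensions. We do not know the best exponent for a given $\vartheta_0$.

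**Nonsmooth minimization.** The same kernel accelerates the subgradient method. Let $f$ be convex, with a minimizer $x^*$ and known minimum value 0. Suppose that for some unknown $Q$ with $\chi^{-2}I\preceq Q\preceq I$, the function $f$ is 1-Lipschitz for $|\cdot|_Q$ and satisfies $f(x)\ge|x-x^*|_Q/D$. The standard bound for Polyak's method [19] is quadratic in $\kappa$.

**Proposition 7.1** *Under these hypotheses, let $w$ be the kernel of Proposition 4.1, and iterate*

$$x_{k+1}=x_k-\sum_{j=0}^kw_jg_{k-j},\qquad g_k\in f(x_k)\,\partial f(x_k).$$

*Then $f(x_T)\le\epsilon f(x_0)$ after $T=O(\kappa^{\alpha(D)}\ln(\kappa/\epsilon))$ iterations.*

**Proof:** Let $y_k=x_k-x^*$. Then $|g_k|_{Q^{-1}}\le f(x_k)$ and $g_k^ty_k\ge f(x_k)^2$, so (3) holds. Repeat the proof of Lemma 3.1. In (6), the term $z^{-1}Q^{-1/2}b$ is replaced by $Q^{-1}u_0/(zw)$. Since $|w|\ge1/5$ on the disc, we get $|u_T|\le5\chi^2|u_0|\varrho^{-T}/\delta$. Finally, $f(x_T)\le|u_T|$ and $|u_0|\le Df(x_0)$. ∎

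**Scope of the lower bound.** Theorem 5.1 concerns deterministic algorithms, and its instances have dimension $m$ proportional to the number of calls and possibly exponentially many columns. It does not apply to algorithms that inspect the whole vector $A^ty$ or multiply $A$ by arbitrary vectors. We have not extended it to randomized algorithms.

**Knowledge of the parameters.** Algorithm MVNA needs $D$, $\chi$ and the scale of the data, just as the heavy-ball method needs bounds on a spectrum. It would be useful to have an analogue of the conjugate gradient method that attains the rate $q$ without this information.

**Conic inequalities.** The format of [7] also allows constraints $b-Ax\in C_Y$, handled by Euclidean projection onto $C_Y$. If $C_Y$ is regular and has its own CSOP oracle, a slack variable reduces such a system to (1), and our results apply with the condition numbers of the reformulated system. We do not know whether the same acceleration is possible when $C_Y$ is available only through projections.
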